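\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{a4wide}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hspace{\stretch{1}}$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{pr}{Proposition}
\newtheorem{lm}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}}
\title{Logarithmic Thresholds for Feedback in the Poisson and Diffusion Approximation of Stochastic Schr\"odinger Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, on the scale of moduli $r\log^\beta(e+1/r)$, how regular a state feedback must be for repeated quantum measurements to converge to a controlled stochastic Schr\"odinger equation. Consider a finite-dimensional system with smooth coefficients, one real control parameter, and a feedback which is $1/2$-H\"older in time. We prove that the diffusion approximation holds for $\beta\le3/4$. For each $\beta>3/4$ we construct a time-dependent feedback on a two-level atom for which the discrete trajectories do not converge and the limit equation has several solutions. The classical exponents $1$ and $1/2$ are the thresholds for the Poisson approximation and for the diffusion approximation with several controls. For Lipschitz feedback of gain $G$ and the standard interaction unitary, a small fixed accuracy requires in the worst case $\exp(G^{p+o(1)})$ measurements per unit time. Here $p=1$ in the Poisson case, $p=2$ in the diffusive case, and $p=4/3$ in the diffusive case with a coupling affine in one real control.
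\end{abstract}

\section*{Introduction}

A quantum system which is observed continuously can be steered according to its current state. If the control at time $t$ is $u_t=u(t,\rho_t)$, the state $\rho_t$ is described by one of two equations.
\begin{enumerate}
\item Homodyne detection leads to the diffusive equation
\begin{equation}\label{DIF}
d\rho_t=L(t,u_t)(\rho_t)\,dt+\Theta(t,u_t)(\rho_t)\,dW_t,
\end{equation}
where $W$ is a real Brownian motion.
\item Photon counting leads to the jump equation
\begin{equation}\label{JUMP}
d\rho_t=R(t,u_t)(\rho_t)\,dt+\int_{\mathbb R}\Big[\frac{\J_{t-}}{\Tr\,\J_{t-}}-\rho_{t-}\Big]\mathbf 1_{0<y<\Tr\,\J_{t-}}N(dt,dy),
\end{equation}
where $\J_t=\J(t,u_t)(\rho_t)$ and $N$ is a Poisson point process of unit intensity.
\end{enumerate}
The coefficients are built from a Hamiltonian $H(t,a)$ and a coupling operator $C(t,a)$, where $a$ is the value of the control. They are recalled in Section 1.

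Starting from the repeated interactions of Attal and Pautrat \cite{AP}, Pellegrini derived the uncontrolled equations as limits of discrete measurement procedures \cite{P1,P2}. Rates of convergence without feedback are given in \cite{Ko}. Discrete models with feedback are presented in \cite{BHJ}, and the diffusive equation with smooth feedback is studied in \cite{MH}. In \cite{P}, Pellegrini extended the derivation to (\ref{DIF}) and (\ref{JUMP}). Uniqueness and convergence are stated there for continuous $u$ (Theorems 3, 6, 7, 8 and the comment after Theorem 6, in the arXiv version).

The Lipschitz conditions of \cite{P} are imposed at a fixed value of the control, and they need not survive the substitution of $u(t,\rho)$. We show that the conclusions can fail for continuous $u$, and we find how much regularity restores them. Suppose that $u$ has modulus of continuity $r\log^\beta(e+1/r)$ in the state variable. The largest $\beta$ which guarantees convergence is the following.
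\begin{center}
\begin{tabular}{l|c|c}
&largest $\beta$&measurements needed at gain $G$\\ \hline
jump equation&$1$&$\exp(G^{1+o(1)})$\\
diffusive equation, one real control&$3/4$&$\exp(G^{4/3+o(1)})$\\
diffusive equation, several controls&$1/2$&$\exp(G^{2+o(1)})$
\end{tabular}
\end{center}
The system is finite-dimensional and $H,C$ are Lipschitz. In the second line, $\partial_aC$ is also Lipschitz and $u$ is $1/2$-H\"older in time. The last column is the worst case over $G$-Lipschitz feedbacks for the standard interaction (\ref{standard}); in its second line $C$ is affine in $a$. All the lower bounds are obtained on two-level atoms with time-dependent feedback.

The exponents $1$ and $1/2$ are classical in uniqueness theory. The first is Osgood's \cite{Os}. The second is that of Watanabe and Yamada \cite{WY}; see also Fang and Zhang \cite{FZ}. Swart \cite{Sw} showed that a log-Lipschitz diffusion coefficient is insufficient even in the plane with one Brownian motion. For these two lines, our contribution is to reach the exponents with repeated measurements.

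The main result is the second line, since a single real control is the setting of the convergence theorems of \cite{P}. The equation is degenerate, and the criteria of \cite{WY,FZ} give only $\beta\le1/2$. To our knowledge, both uniqueness up to $3/4$ and its failure beyond $3/4$ are new, also as statements about ordinary stochastic differential equations. The closest example that we know is the system $dX=Y\,dt$, $dY=|X|^\alpha dW$ of Gomez, Lee, Mueller, Neuman and Salins \cite{GLMNS}, which has several solutions from the origin when $0<\alpha<1$.

Here is a heuristic reason for the exponent. With one control, the irregular part of the noise points in a single direction at each instant. Suppose that two trajectories are at distance $r$ across this direction. In time $\tau$, a feedback of gain $G$ can separate them by $rG^2\tau$ along it. The rest of the dynamics transfers a fraction $\sqrt\tau$ of this separation to the transverse direction. So $r$ doubles when $G^2\tau^{3/2}\approx1$, that is, in time $G^{-4/3}$. At distance $2^{-j}$ the gain is $j^\beta$, and the doubling times are summable exactly when $\beta>3/4$.
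\smallskip

The article has three sections. The first describes the discrete model and the classes of strategies. The second proves uniqueness and convergence up to the thresholds, endpoints included, for the diffusive equation and then for the jump equation. The third constructs the counterexamples and applies them to the number of measurements.

\section{Discrete Trajectories with Feedback}

\subsection{The Measurement Model}

Let $\St$ be the set of states on $\mathcal H_0=\mathbb C^d$, with the Hilbert--Schmidt norm $|\cdot|$. We fix a horizon $T$ and a compact convex control set $\mathbb U\subset\mathbb R^m$. The matrix functions $H=H^\star$ and $C$ are bounded and Lipschitz on $\mathbb R_+\times\mathbb U$. Omitting the argument $(t,a)$, we put
\begin{align*}
\J(\rho)&=C\rho C^\star,& L(\rho)&=-i[H,\rho]-\tfrac12\{C^\star C,\rho\}+\J(\rho),\\
\Theta(\rho)&=C\rho+\rho C^\star-\Tr[\rho(C+C^\star)]\rho,& R(\rho)&=L(\rho)-\J(\rho)+\Tr[\J(\rho)]\rho.
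\end{align*}
Solutions of (\ref{DIF}) and (\ref{JUMP}) always take values in $\St$. The letters $K$ and $c$ denote positive constants which may change from line to line.

Let $h=1/n$. At time $kh$ the system meets a fresh probe $\mathbb C^2$, with basis $(\Omega,X)$, prepared in $\Omega$. The interaction is a unitary which depends on $n$, $k$ and the control $a$:
$$U(\psi\otimes\Omega)=L_{00}\psi\otimes\Omega+L_{10}\psi\otimes X.$$
Following \cite{AP,P}, we assume that, uniformly in $k$ and $a$,
\begin{equation}\label{asym}
L_{00}=I+h\big(-iH-\tfrac12C^\star C\big)+O(h\eta_n),\qquad L_{10}=\sqrt h\,C+O(h\eta_n).
\end{equation}
Here $H$ and $C$ are evaluated at $(kh,a)$, and $\sqrt h\le\eta_n\to0$. The \emph{standard interaction} is
\begin{equation}\label{standard}
U=\exp\Big(-ihH\otimes I+\sqrt h\,\big(C\otimes|X\rangle\langle\Omega|-C^\star\otimes|\Omega\rangle\langle X|\big)\Big).
\end{equation}
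It satisfies (\ref{asym}) with $\eta_n=\sqrt h$.

The probe is then measured in the basis $\cos\theta\,\Omega+\sin\theta\,X$, $\sin\theta\,\Omega-\cos\theta\,X$, where $0\le\theta<\pi/2$ is fixed. A relative phase in this basis can be absorbed into $C$. The two outcomes correspond to
$$M_0=\cos\theta\,L_{00}+\sin\theta\,L_{10},\qquad M_1=\sin\theta\,L_{00}-\cos\theta\,L_{10}.$$
A \emph{strategy} is a uniformly continuous function $u:\mathbb R_+\times\St\to\mathbb U$. The discrete trajectory starts from $\rho^n_0=\rho_0$, uses the control $a=u(kh,\rho^n_k)$ at step $k$, and moves to
$$\rho^n_{k+1}=M_i\rho^n_kM_i^\star/P_i\quad\text{with probability}\quad P_i=\Tr[M_i\rho^n_kM_i^\star].$$
Convergence means convergence in distribution of $(\rho^n_{[nt]})$ in the Skorohod space $\mathcal D[0,T]$.

\subsection{Regularity of Strategies}

\begin{df}
Let $\omega_\beta(r)=r\log^\beta(e+1/r)$. A strategy is of class $\beta$ if, for some $K$,
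$$|u(t,\rho)-u(t,\mu)|\le K\omega_\beta(|\rho-\mu|).$$
It has gain $G$ if $|u(t,\rho)-u(s,\mu)|\le G(|t-s|+|\rho-\mu|)$.
\end{df}
The function $\omega_\beta$ is increasing for $0\le\beta\le1$, and $\omega_1$ is concave. We distinguish three cases and attach a number $p$ to each.
\begin{description}
\item[(J)] $\theta=0$. The limit equation is (\ref{JUMP}), and $p=1$.
\item[(D1)] $\theta\ne0$, $m=1$, and $\partial_aC$ is Lipschitz. We only consider strategies such that $|u(t,\rho)-u(s,\rho)|\le K|t-s|^{1/2}$ for some $K$, which includes the homogeneous ones. The limit equation is (\ref{DIF}), and $p=4/3$.
\item[(D2)] $\theta\neq0$ and $m$ is arbitrary. The limit equation is (\ref{DIF}), and $p=2$.
\end{description}

\section{Convergence up to the Thresholds}

\subsection{The Diffusive Equation}

In this subsection $\theta\ne0$. We first realize the discrete trajectory as an approximate solution of (\ref{DIF}). We then bound the speed at which it can separate from an exact solution.

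We use the following consequence of the exponential martingale inequality and a union bound. If $Y$ is an It\^o process with bounded coefficients, then for $0<\tau\le1/2$,
\begin{equation}\label{osc}
P\Big[\sup_{s,t\le T+1,\ |t-s|\le\tau}|Y_t-Y_s|>K\sqrt{\tau\log(1/\tau)}\Big]\le\tau .
\end{equation}
The constant depends only on $T$, the dimension and the bound on the coefficients.

\begin{df}
An $\alpha$-approximate solution is a process
$$Y_t=\rho_0+\int_0^tL\big(\vartheta_s,u(\vartheta_s,Z_s)\big)(Z_s)\,ds+\int_0^t\Theta\big(\vartheta_s,u(\vartheta_s,Z_s)\big)(Z_s)\,dW_s,$$
where $(\vartheta,Z)$ is adapted, c\`adl\`ag, with values in $\mathbb R_+\times\St$, and
$$P\Big[\sup_{t\le T}\big(|Y_t-Z_t|+|\vartheta_t-t|\big)>\alpha\Big]\le\alpha.$$
\end{df}
An exact solution is $0$-approximate.

\begin{lm}\label{embed}
Put $\alpha_n=\eta_n^{1/5}$. For $n$ large, uniformly in $u$ and $\rho_0$, one can construct on Wiener space the chain $(\rho^n_k)$ and an $\alpha_n$-approximate solution $Y$ such that
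$$P\big[\max_{k\le nT}|\rho^n_k-Y_{kh}|>\alpha_n\big]\le\alpha_n.$$
For every strategy the discrete trajectories are tight, and each limit point is the law of a solution of (\ref{DIF}).
\end{lm}

\begin{pf}
Put $x_0=\tan\theta$ and $x_1=-\cot\theta$, so that $M_i$ is proportional to $L_{00}+x_iL_{10}$. By (\ref{asym}) we have $P_0=\cos^2\theta+O(\sqrt h)$, and outcome $i$ changes the state by $\sqrt h\,x_i\Theta(\rho^n_k)+O(h)$. The conditional mean of the new state is
$$L_{00}\rho^n_kL_{00}^\star+L_{10}\rho^n_kL_{10}^\star=\rho^n_k+hL(\rho^n_k)+O(h\eta_n).$$
Let $\xi_{k+1}$ equal $\sqrt{P_1/P_0}$ on outcome $0$ and $-\sqrt{P_0/P_1}$ on outcome $1$. It has conditional mean $0$ and variance $1$, and it equals $x_i+O(\sqrt h)$. Hence
$$\rho^n_{k+1}-\rho^n_k=hL(\rho^n_k)+\sqrt h\,\Theta(\rho^n_k)\xi_{k+1}+e_{k+1},$$
where $e_{k+1}=O(h)$ has conditional mean $O(h\eta_n)$.

We apply Skorohod's embedding. Let $T_0=0$, and let $T_{k+1}$ be the first time after $T_k$ at which $W-W_{T_k}$ hits one of the two possible values of $\sqrt h\,\xi_{k+1}$. The value which is hit selects the outcome, with the correct probabilities. The duration $T_{k+1}-T_k$ has conditional mean $h$ and second moment $O(h^2)$. Define $Y$ by taking $(\vartheta,Z)=(kh,\rho_k^n)$ on $[T_k,T_{k+1})$. Then
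$$Y_{T_k}-\rho^n_k=\sum_{i<k}\big[L(\rho^n_i)(T_{i+1}-T_i-h)-e_{i+1}\big],$$
and Doob's inequality gives
$$\E\max_{k\le n(T+1)}\big(|Y_{T_k}-\rho^n_k|^2+|T_k-kh|^2\big)\le K\eta_n^2.$$
Outside an event of probability $K\eta_n$, all these differences are at most $\sqrt{\eta_n}$. On $[T_k,T_{k+1}]$ the process $Y$ moves by at most $K(\sqrt h+T_{k+1}-T_k)$. Together with (\ref{osc}) for $\tau=\sqrt{\eta_n}$, this proves the first assertion.

The pairs $(Y,W)$ are tight because the coefficients are bounded. Along a convergent subsequence, $Z$ has the same limit as $Y$ and $\vartheta_t\to t$. The limit therefore lies in $\St$, and the integrands converge jointly with $W$. By \cite[Theorem 2.2]{KP}, joint convergence of adapted c\`adl\`ag integrands and Brownian integrators implies joint convergence of the stochastic integrals. So the limit solves (\ref{DIF}).
\end{pf}

The next lemma is the source of the exponent $4/3$. It concerns a process whose large noise follows a slowly varying direction $v$.

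\begin{lm}\label{key}
Let $G\ge1$ and $0<\sqrt\tau\le\delta\le1$, and put $\Lambda=G^2\delta+1/\tau$. In a Euclidean space, let $dx=b\,dt+\sigma\,dW$ be an It\^o process which never vanishes, and let $v$ be adapted with $C^1$ paths and $|v|\le1$. Let $S\le S'$ be bounded stopping times. Suppose that on $[S,S')$, for some real process $a$,
\begin{equation}\label{hyp}
|a|\le G|x|,\quad |b|\le K(|a|+|x|),\quad |\sigma-av|\le\delta|a|+K|x|,\quad|\dot v|\le\delta/\tau .
\end{equation}
If $|x_S|\le r$, then for all $t,r'>0$,
$$P\big[S'\le S+t,\ |x_{S'}|\ge r'\big]\le\Big(\frac{10\,r}{\delta r'}\Big)^{1/2}e^{K'\Lambda t},$$
where $K'$ depends only on $K$.
\end{lm}

\begin{pf}
We use the exterior product, normalized by $|x\wedge v|^2=|x|^2|v|^2-\langle x,v\rangle^2$. Define
$$w=\frac{x\wedge v}{\delta},\qquad D=\sqrt{|x|^2+|w|^2},\qquad\Phi=8|x|+D.$$
Then $|x|\le\Phi\le10|x|/\delta$ and $\Phi\le9D$. It is enough to show that the drift of $\sqrt\Phi$ is at most $K'\Lambda\sqrt\Phi$ on $[S,S')$. Indeed, $e^{-K'\Lambda(t-S)}\sqrt{\Phi_t}$ is then a positive supermartingale between $S$ and $S'$, and Markov's inequality applies.

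Put $q=|a||v|$ and $\ell=\sqrt\Lambda\,\Phi$. Each of $1$, $G$, $G^2\delta^2$ and $\delta^{-2}$ is at most $\Lambda$. The vector $e=\sigma-av$ satisfies $|e|\le(G\delta+K)|x|=O(\ell)$. The part of $av$ orthogonal to $x$ has norm $|a||x\wedge v|/|x|\le G\delta|w|\le\ell$. Therefore
$$|\sigma|\le q+O(\ell),\qquad\frac{|\langle x,\sigma\rangle|}{|x|}\ge q-O(\ell).$$
Since $|x\wedge v|\le|x|$, we also have
$$\frac{|x\wedge\sigma|^2}{|x|^3}\le2G^2\delta|w|+2(G\delta+K)^2|x|=O(\ell^2/\Phi).$$
Next, $dw=b'dt+\sigma'dW$ with $\sigma'=e\wedge v/\delta$ and $b'=(b\wedge v+x\wedge\dot v)/\delta$. By (\ref{hyp}),
$$|\sigma'|\le q+O(\ell),\qquad|b|+|b'|\le K(G+1)|x|+\frac{K(q+|x|)}\delta+\frac{|x|}\tau=O\Big(\frac{q\ell+\ell^2}\Phi\Big).$$
It\^o's formula gives $d\Phi=B\,dt+\Gamma\,dW$, where
$$B\le9|b|+|b'|+4\frac{|x\wedge\sigma|^2}{|x|^3}+\frac{|\sigma|^2+|\sigma'|^2}{2D},\qquad\Gamma=\Big(\frac8{|x|}+\frac1D\Big)\langle x,\sigma\rangle+\frac{\langle w,\sigma'\rangle}D.$$
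The estimates above yield $\Phi B\le9q^2+O(q\ell+\ell^2)$. They also yield $|\Gamma|\ge7q-O(\ell)$, hence $\Gamma^2\ge49q^2-O(q\ell)$. The drift of $\sqrt\Phi$ is thus
$$\frac{4\Phi B-\Gamma^2}{8\Phi^{3/2}}\le\frac{-13q^2+O(q\ell+\ell^2)}{8\Phi^{3/2}}\le\frac{K'\ell^2}{\Phi^{3/2}}=K'\Lambda\sqrt\Phi .$$
\end{pf}

Let us explain how the lemma applies to (\ref{DIF}). Take a solution $\rho$ and an $\alpha$-approximate solution $Y$, with the same filtration and the same $W$. Let $S_\alpha$ be the first time at which $|Y_t-Z_t|+|\vartheta_t-t|>\alpha$. For a positive $\varepsilon\ge\alpha$, set
$$x_t=(Y_t-\rho_t,\varepsilon),\qquad\hat a_t=u(\vartheta_t,Z_t)-u(t,\rho_t).$$
Before $S_\alpha$ we have $|Z_t-\rho_t|\le2|x_t|$ and $|\vartheta_t-t|\le|x_t|$. So the coefficients of $x$ satisfy $|b|+|\sigma|\le K_1(|\hat a|+|x|)$, where $K_1\ge1$ does not depend on $u$. Suppose that
\begin{equation}\label{gain}
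K_1|\hat a|\le G|x|.
\end{equation}
In case (D2), the hypotheses (\ref{hyp}) hold with $a=K_1|\hat a|$, $v=0$ and $\delta=\tau=1$. Thus $\Lambda=G^2+1$.

In case (D1), Taylor's formula gives
\begin{equation}\label{taylor}
\sigma_t=\hat a_tV_t+O(\hat a_t^2+|x_t|),\qquad V_t=\big(\partial_a\Theta(t,u(t,\rho_t))(\rho_t),\,0\big).
\end{equation}
We enlarge $K_1$ so that $|V|\le K_1$, put $V_s=V_0$ for $s<0$, and take
$$a=K_1\hat a,\qquad v_t=\frac1{K_1\tau}\int_{t-\tau}^tV_s\,ds.$$
Then (\ref{hyp}) holds as long as
\begin{equation}\label{valid}
\sup_{t-\tau\le s\le t}|V_t-V_s|\le\delta\qquad\text{and}\qquad G^2|x_t|\le1 .
\end{equation}
If $C$ is affine in the control, the term $\hat a^2$ is absent from (\ref{taylor}), and the second condition in (\ref{valid}) is not needed.

\begin{pr}\label{stab}
In case (D1) or (D2), let $u$ be of class $1/p$. For every $\epsilon>0$ there is $\alpha_0>0$ such that, for $\rho$ and $Y$ as above with $\alpha\le\alpha_0$,
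$$P\big[\sup_{t\le T}|Y_t-\rho_t|>\epsilon\big]\le\epsilon.$$
\end{pr}

\begin{pf}
Put $\varepsilon_j=\exp(-2^j)$. We use the indices $j_0\le j\le J$, where $j_0$ is large and $J$ is chosen below. Take $\alpha\le\varepsilon_{J+1}$ so small that a time shift of at most $\alpha$ changes $u$ by at most $\varepsilon_{J+1}$. For the index $j$, define $x$ with $\varepsilon=\varepsilon_{j+1}$. Before $S_\alpha$ we have $|\hat a|\le|x|+K\omega_{1/p}(2|x|)$. As $|x|\ge\varepsilon_{j+1}$, condition (\ref{gain}) holds with $G_j=K2^{j/p}$.

Consider case (D1), and put $\tau_j=2^{-j}j^{-5/6}$. For $|t-s|\le1$,
$$|V_t-V_s|\le K\big(|t-s|^{1/2}+\omega_{3/4}(|\rho_t-\rho_s|)\big).$$
By (\ref{osc}), outside an event of probability $\tau_j$, the first condition in (\ref{valid}) holds on $[0,T]$ with $\tau=\tau_j$ and $\delta=\delta_j=K\sqrt{\tau_j}\,j^{5/4}$. For large $j$ we have $\sqrt{\tau_j}\le\delta_j\le1$, and the second condition holds while $|Y-\rho|\le\varepsilon_j$. Moreover
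$$\Lambda_j=G_j^2\delta_j+1/\tau_j\le K2^jj^{5/6}.$$
Let $S_*$ be the minimum of $T$, $S_\alpha$, and the first time at which the first condition in (\ref{valid}) fails for one of our indices. In case (D2), take $\delta_j=1$ and $S_*=T\wedge S_\alpha$; the same bound on $\Lambda_j$ holds.

Let $S_j$ be the minimum of $S_*$ and the hitting time of $\varepsilon_j$ by $|Y-\rho|$. Put $t_j=cj^{-5/6}$, with $c$ so small that $K'\Lambda_jt_j\le2^j/4$. Lemma \ref{key}, applied between $S_{j+1}$ and $S_j$ with $r=2\varepsilon_j^2$ and $r'=\varepsilon_j$, gives
$$P\big[S_j\le S_{j+1}+t_j,\ |Y_{S_j}-\rho_{S_j}|=\varepsilon_j\big]\le(20/\delta_j)^{1/2}e^{-2^j/4}.$$
Since $\sum t_j=\infty$, we can choose $J$ with $\sum_{j=j_0}^Jt_j>T$. If the level $\varepsilon_{j_0}$ is reached by time $S_*$, one of these events occurs. Hence
$$P\big[\sup_{t\le T}|Y_t-\rho_t|>\varepsilon_{j_0}\big]\le\alpha+\sum_{j\ge j_0}\Big(2^{-j}+(20/\delta_j)^{1/2}e^{-2^j/4}\Big).$$
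The sum tends to $0$ as $j_0\to\infty$.
\end{pf}

\begin{thm}\label{thdif}
Let $u$ be of class $3/4$ in case (D1), or of class $1/2$ in case (D2). For every initial state, equation (\ref{DIF}) has a pathwise unique strong solution, and the discrete trajectories converge to it.
\end{thm}

\begin{pf}
Lemma \ref{embed} gives a weak solution. Proposition \ref{stab} with $\alpha=0$ gives pathwise uniqueness. By the theorem of Yamada and Watanabe \cite{YW}, these two properties imply strong existence and uniqueness in law. All the limit points in Lemma \ref{embed} therefore coincide.
\end{pf}

\noindent\textbf{Remark:} The uniqueness argument does not use the form of $L$ and $\Theta$. It applies in any finite dimension to $dX=b(t,u(t,X),X)\,dt+\sigma(t,u(t,X),X)\,dW$, where $W$ and $u$ are real, $b$, $\sigma$ and $\partial_a\sigma$ are bounded and Lipschitz, and $u$ has modulus $K(|t-s|^{1/2}+\omega_{3/4})$.

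\subsection{The Jump Equation}

We use the Poisson coupling of \cite{P,P2}, with Osgood's lemma in place of Gronwall's.

\begin{thm}\label{thjump}
In case (J), let $u$ be of class $1$. For every initial state, equation (\ref{JUMP}) has a unique solution, and the discrete trajectories converge to it.
\end{thm}

\begin{pf}
Outcome $0$ sends a state $\mu$ to $\mu+hR(\mu)+O(h\eta_n)$. By Ascoli's theorem, the equation $\dot\rho=R(t,u(t,\rho))(\rho)$ therefore has a solution in $\St$ from every time and state. It is unique by Osgood's criterion, since $\int_0dr/\omega_1(r)=\infty$. The jump intensity is bounded, so (\ref{JUMP}) is solved uniquely from one jump to the next.

We construct the discrete trajectory from the same $N$. At step $k$, put
$$\J'=nL_{10}\rho^n_kL_{10}^\star,\qquad\lambda'=-n\log(1-h\Tr\,\J')=\Tr\,\J'+O(h).$$
The outcome is $1$ if and only if $N$ has a point in $(kh,(k+1)h]\times[0,\lambda']$. Let $\varpi_n$ be the largest variation of $u$ when time changes by at most $h$ and the state by at most $Kh$. Put $\Delta_k=|\rho^n_k-\rho_{kh}|$ and
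$$D_k=\Delta_k+|u(kh,\rho^n_k)-u(kh,\rho_{kh})|+\eta_n+\varpi_n.$$
We claim that
\begin{equation}\label{onestep}
\E\big[(\Delta_{k+1}-\Delta_k)^+\,\big|\,\mathcal F_{kh}\big]\le KhD_k.
\end{equation}
Only the points of $N$ in a rectangle of area $Kh$ matter. The event that there are at least two contributes $O(h^2)$. If neither process jumps, $\Delta$ changes by at most $KhD_k$. It remains to consider a single point $(s,y)$, in which case $|\J_{s-}-\J'|\le KD_k$. The values of $y$ for which exactly one process jumps have measure at most $KD_k$. Those for which both jump have measure at most $2\min(\Tr\,\J_{s-},\Tr\,\J')$. For these, $\Delta_{k+1}$ exceeds the distance between the two states after the jumps by at most $Kh$. For nonzero positive matrices $\J,\J'$ we have
$$\min(\Tr\,\J,\Tr\,\J')\,\Big|\frac{\J}{\Tr\,\J}-\frac{\J'}{\Tr\,\J'}\Big|\le|\J-\J'|+|\Tr\,\J-\Tr\,\J'|.$$
Integration over $(s,y)$ now proves (\ref{onestep}).

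Let $E_k=\sum_{i<k}\E(\Delta_{i+1}-\Delta_i)^+$, so that $\E\max_{i\le k}\Delta_i\le E_k$. By Jensen's inequality,
\begin{equation}\label{rec}
E_{k+1}\le E_k+Kh\big(\omega_1(E_k)+\eta_n+\varpi_n\big).
\end{equation}
Thus $E_k\le y(kh)$, where $\dot y=K(\omega_1(y)+\eta_n+\varpi_n)$ and $y(0)=0$. Osgood's condition gives $y(T)\to0$. Finally, $(\rho_{[nt]h})$ converges almost surely to $(\rho_t)$ in $\mathcal D[0,T]$.
\end{pf}

\section{Counterexamples and Lower Bounds}

\subsection{Two Controlled Atoms}

From now on we use the standard interaction. In the examples, $d=2$ and $T=2$. Let $\sigma_z=\mathrm{diag}(1,-1)$, and let $f(t)=\max(0,\min(t,1-t))$ be a triangular pulse. In cases (J) and (D1) the atom is
\begin{equation}\label{atom1}
H(t,a)=\tfrac12(f(t)-a)\sigma_z,\qquad C(t,a)=\tfrac12a\sigma_z,\qquad a\in[0,1/2].
\end{equation}
In case (D2) the phase of the coupling is also controlled:
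\begin{equation}\label{atom2}
H(t,a)=\tfrac12f(t)\sigma_z,\qquad C(t,a)=\tfrac12a\sigma_z,\qquad a\in\mathbb C,\ |a|\le1/2.
\end{equation}
For both atoms the exponential (\ref{standard}) is explicit. With $s=\sqrt h\,|a|/2$,
\begin{equation}\label{explicit}
L_{00}=e^{-ihH}\cos s,\qquad L_{10}=e^{-ihH}\,\frac a{|a|}\,\sin s\ \sigma_z,
\end{equation}
where $L_{10}=0$ if $a=0$.

For $\zeta\in\mathbb C$, let $\rho(\zeta)$ be the projector onto the vector $(e^{\zeta/2},e^{-\zeta/2})$, and put $\rho_*=\rho(0)$. We write $z=\tanh(\mathrm{Re}\,\zeta)=\Tr[\rho(\zeta)\sigma_z]$ and $\varphi=\mathrm{Im}\,\zeta$. Then $|\rho(\zeta)-\rho_*|^2=1-\sqrt{1-z^2}\cos\varphi$. For $|\varphi|\le1$ this is at least $\max(z^2/2,\varphi^2/3)$, so that
\begin{equation}\label{dist}
|\rho(\zeta)-\rho_*|\ge\tfrac13\sqrt{z^2+\varphi^2}.
\end{equation}
In particular $|\rho(\zeta)-\rho_*|\ge|\zeta|/4$ for $|\zeta|\le1$.

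The initial state is $\rho_0=\rho(i/4)$. All our strategies vanish for $t\le1$, and they vanish at $\rho_*$ at all times. So the limit equation has the deterministic solution
$$\bar\rho_t=\rho\Big(\frac i4-i\int_0^tf(s)\,ds\Big),$$
which equals $\rho_*$ for $t\ge1$. The discrete trajectory replaces the integral of the pulse by $h\sum_{k<n}f(kh)=[n^2/4]/n^2$. Therefore
\begin{equation}\label{seed}
\rho^n_n=\rho_*\quad\text{for even }n,\qquad\rho^n_n=\rho\Big(\frac i{4n^2}\Big)\quad\text{for odd }n.
\end{equation}
For even $n$ the trajectory then stays at $\rho_*$. For odd $n$ the feedback can amplify the small remaining error.

\begin{pr}\label{escape}
Fix one of the three cases and an angle $\theta$ allowed in that case. There is $c_0>0$ with the following property. For every $\beta>1/p$ there is a strategy of class $\beta$, Lipschitz in time, which vanishes for $t\le1$ and at $\rho_*$, and such that for all large odd $n$,
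\begin{equation}\label{esc}
P\Big[\max_{n\le k\le2n}|\rho^n_k-\rho_*|\ge c_0\Big]\ge\frac12.
\end{equation}
\end{pr}

The proof occupies the next two subsections. The strategies are built from the function $\Psi(x)=x\log^\beta(e+1/|x|)$ on $\mathbb R$ or $\mathbb C$. Its derivative has norm at most $(1+\beta)\log^\beta(e+1/|x|)$. Integrating along a segment, we get for $|x-x'|\le r$
$$|\Psi(x)-\Psi(x')|\le2(1+\beta)\int_0^r\log^\beta(e+1/s)\,ds\le K\omega_\beta(r).$$
This modulus is preserved under composition with Lipschitz maps. All the strategies below are therefore of class $\beta$.

\subsection{Diffusive Measurement with One Control}

We prove Proposition \ref{escape} in case (D1).
\smallskip

\emph{The strategy.} Since $\beta>3/4$, we can fix $1<\gamma<\gamma'<4\beta/3$. Put
$$t_j=1+\sum_{i>j}i^{-\gamma},\qquad r_j=2^{-j},\qquad\tau_j=j^{-\gamma'},\qquad g_j=2r_j/\tau_j.$$
Choose $j_0$ such that $t_{j_0}<3/2$, $g_{j_0}\le1/2$, and $g_j$ decreases for $j\ge j_0$. Let $g$ equal $0$ on $[0,1]$, $g_j$ at $t_j$ for $j\ge j_0$, and $1/2$ on $[3/2,\infty)$, with linear interpolation in between. This function is Lipschitz. For $j>j_0$ it satisfies $g_j\le g\le2g_j$ on the interval $I_j=[t_j,t_{j-1}]$, whose length is $j^{-\gamma}$. We take
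\begin{equation}\label{strat}
u(t,\rho)=\min\big\{g(t),\,A\,\Psi(|\rho-\rho_*|)\big\}.
\end{equation}
The constant $A\ge1$ is chosen at the end. None of the constants before that point depends on it.
\smallskip

\emph{The dynamics.} Let $n$ be large and odd, let $n\le k<2n$, and write $u_k=u(kh,\rho^n_k)$. By (\ref{explicit}),
$$M_0=e^{-ihH}\cos(\theta-s\sigma_z),\qquad M_1=e^{-ihH}\sin(\theta-s\sigma_z).$$
The trigonometric factors are positive diagonal matrices, so for both outcomes
\begin{equation}\label{phi}
\varphi_{k+1}=\varphi_k+hu_k.
\end{equation}
Thus $\varphi_k$ is nondecreasing and stays in $[1/(4n^2),1]$. On outcome $i$, a direct computation gives
$$z_{k+1}-z_k=(-1)^i\,\frac{(1-z_k^2)\sin2\theta\,\sin(\sqrt h\,u_k)}{2P_i}.$$
Hence $(z_k)$ is a martingale, and
\begin{equation}\label{incr}
c\sqrt h\,u_k(1-z_k^2)\le|z_{k+1}-z_k|\le K\sqrt h\,u_k,
\end{equation}
with constants depending only on $\theta$.
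\smallskip

\emph{Doubling the angle.} Let $J$ be the least integer with $r_J\le1/(4n^2)$, so that $J=O(\log n)$. Let $j_1<j\le J$, where $j_1>j_0$ is a large constant. A \emph{block} is a run of $q=\lceil n\tau_j\rceil$ consecutive steps inside $I_j$. For large $n$ we have $\tau_j\le qh\le2\tau_j$. We claim that if $\varphi\ge r_j$ at the start of a block, then, conditionally on the past, $\varphi\ge2r_j$ at its end with probability at least $1/2$. This holds whatever the starting value of $z$.

Call step $k$ of the block \emph{slow} if $u_k<g_j$. At such a step the second term in (\ref{strat}) is the minimum, so $|\rho^n_k-\rho_*|<g_j$. If $j_1$ is large, (\ref{dist}) then gives
\begin{equation}\label{slow}
|z_k|\le\tfrac12,\qquad u_k\ge\tfrac13(j/2)^\beta\sqrt{z_k^2+r_j^2}.
\end{equation}
To count the slow steps, define a convex function $F$ by
$$F''(z)=\frac1{z^2+r_j^2},\qquad F(0)=F'(0)=0.$$
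It satisfies $|F'|\le\pi/(2r_j)$. Every increment of $z$ in the block is at most $K\sqrt h\,g_j$ in size. This is at most $r_j$ for large $n$, because $\sqrt h\,J^{\gamma'}\to0$. So $F''\ge F''(z_k)/3$ between $z_k$ and $z_{k+1}$, and
$$F(z_{k+1})-F(z_k)-F'(z_k)(z_{k+1}-z_k)\ge\frac{(z_{k+1}-z_k)^2}{6(z_k^2+r_j^2)}.$$
By (\ref{incr}) and (\ref{slow}), the right side is at least $chj^{2\beta}$ at each slow step.

Let $\nu$ be the number of slow steps, and let $z'$ and $z''$ be the values of $z$ at the two ends of the block. Summing and taking expectations conditionally on the past, we obtain
$$chj^{2\beta}\,\E\nu\le\E[F(z'')-F(z')]\le\frac\pi{2r_j}\,\big(\E(z''-z')^2\big)^{1/2}\le\frac{Kg_j\sqrt{qh}}{r_j}.$$
It follows that
$$\frac{\E\nu}q\le Kj^{-2\beta}\tau_j^{-3/2}=Kj^{3\gamma'/2-2\beta}.$$
The exponent is negative, so this is at most $1/4$ if $j_1$ is large. With probability at least $1/2$, at least half of the steps are then not slow. In that event, (\ref{phi}) shows that $\varphi$ increases by at least $qhg_j/2\ge r_j$. This proves the claim.
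\smallskip

\emph{Conclusion.} For large $j_1$ and $n$, the interval $I_j$ contains at least $m_j=j^{\gamma'-\gamma}/4$ disjoint blocks. So if $\varphi\ge r_j$ at the start of $I_j$, then $\varphi\ge r_{j-1}$ at its end, except with probability at most $2^{-m_j}$. Choose $j_1$ so that also $\sum_{j>j_1}2^{-m_j}\le1/2$. We start from $\varphi_n\ge r_J$ and pass through $I_J,I_{J-1},\ldots,I_{j_1+1}$. With probability at least $1/2$, we get $\varphi\ge r_{j_1}$ before time $3/2$.

Now take $A=2/r_{j_1}$. On this event, (\ref{dist}) gives $u_k=1/2$ for $3n/2\le k<2n$. Hence $\varphi_{2n}\ge1/5$, and (\ref{esc}) holds with $c_0=1/15$. \hfill$\square$

\subsection{Photon Counting, and Two Controls}

In the two remaining cases the growth does not rely on an averaging argument. We use the following observation.

\begin{lm}\label{growth}
Let $\gamma>1$ and $c>0$. If $r_*>0$ is small enough, the following holds for large $n$. Let $(r_k)_{5n/4\le k\le3n/2}$ be a nondecreasing sequence, bounded below by $1/(4n^2)$, such that $r_{k+1}\ge r_k(1+ch\log^\gamma(1/r_k))$ whenever $r_k\le r_*$. Then $r_{[3n/2]}>r_*$.
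\end{lm}

\begin{pf}
The number of $k$ with $r_k\le r_*$ and $r_k\in(2^{-j-1},2^{-j}]$ is at most $1+Knj^{-\gamma}$. Only $O(\log n)$ values of $j$ occur, and $\sum j^{-\gamma}$ converges. For small $r_*$ and large $n$ the total is less than $n/5$.
\end{pf}

In this subsection $g(t)=\min((t-1)^+,1/2)$, and $n$ is large and odd.
\smallskip

\emph{Case (J).} Let $\beta>1$, and take the strategy (\ref{strat}) with this $g$. At each step after time $1$, outcome $1$ has probability $\sin^2s\le h/16$. So with probability at least $15/16$ all outcomes up to time $2$ are $0$. On this event $z_k=0$, equation (\ref{phi}) holds, and $\varphi_k/3\le|\rho^n_k-\rho_*|\le\varphi_k$. For $k\ge5n/4$ and small $\varphi_k$ we thus have
$$u_k\ge\tfrac13\varphi_k\log^\beta(1/\varphi_k).$$
Lemma \ref{growth} gives $\varphi_{[3n/2]}>r_*$, with $r_*$ independent of $A\ge1$. Take $A=2/r_*$. Then $u_k=1/2$ for $3n/2\le k<2n$, and (\ref{esc}) holds with $c_0=1/15$.
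\smallskip

\emph{Case (D2).} Let $\beta>1/2$. We keep the noise orthogonal to the displacement, as in Jacobs' rapid purification protocol \cite{Ja}. The inverse of $\zeta\mapsto\rho(\zeta)$, $|\zeta|\le1$, is Lipschitz. Extend it to a Lipschitz function $\zeta(\rho)$ on $\St$. With $\Pi$ the projection onto the closed unit disc, take
$$u(t,\rho)=g(t)\,\Pi\big(iA\,\Psi(\zeta(\rho))\big).$$
Suppose that $k\ge n$ and $1/(4n^2)\le|\zeta_k|\le1/2$. The control is $a=i\lambda\zeta_k$, where
$$\lambda=g(kh)\min\big\{A\log^\beta(e+1/|\zeta_k|),\,1/|\zeta_k|\big\}.$$
For fixed $A$, the number $\kappa=\sqrt h\,\lambda$ tends to $0$ uniformly. Recall that $x_0=\tan\theta$ and $x_1=-\cot\theta$. By (\ref{explicit}), outcome $l$ leads to
$$\zeta_{k+1}=\zeta_k+2\,\mathrm{artanh}\Big(x_l\frac a{|a|}\tan s\Big)=\zeta_k\big(1+i\kappa x_l+O(\kappa^3)\big).$$
For both outcomes and large $n$, it follows that
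$$|\zeta_k|(1+c_1h\lambda^2)\le|\zeta_{k+1}|\le1,$$
where $c_1>0$ depends only on $\theta$.

If $|\zeta_k|$ exceeds $1/2$ by step $2n$, the distance to $\rho_*$ reaches $1/8$. Otherwise, Lemma \ref{growth} with $\gamma=2\beta$ gives $|\zeta_{[3n/2]}|>r_*$, with $r_*$ independent of $A\ge1$. Take $A=2/r_*$. For $3n/2\le k<2n$ we then have $\lambda=1/(2|\zeta_k|)$, so $|\zeta_{k+1}|-|\zeta_k|\ge c_1h/2$. Hence $|\zeta_{2n}|\ge c_1/5$, and (\ref{esc}) holds with $c_0=\min(1/8,c_1/20)$. This completes the proof of Proposition \ref{escape}. \hfill$\square$

\begin{thm}\label{thneg}
Fix one of the cases (J), (D1), (D2), an angle $\theta$ allowed in that case, and $\beta>1/p$. For the corresponding atom (\ref{atom1}) or (\ref{atom2}), with the standard interaction and the initial state $\rho(i/4)$, there is a strategy of class $\beta$, Lipschitz in time, such that
\begin{enumerate}
\item the discrete trajectories do not converge in distribution in $\mathcal D[0,2]$;
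\item the limit equation has two solutions with different laws.
\end{enumerate}
\end{thm}

\begin{pf}
Take the strategy of Proposition \ref{escape}. Along even $n$ the trajectories converge to $\bar\rho$. This path is deterministic and continuous, so convergence of the whole sequence would be uniform in probability. That contradicts (\ref{esc}).

In the diffusive cases, Lemma \ref{embed} gives a limit point along odd $n$ which solves (\ref{DIF}). By (\ref{esc}) it differs from $\bar\rho$. In case (J), the paths with all outcomes $0$ have a uniform limit along a subsequence of odd $n$. This limit solves $\dot\rho=R(t,u(t,\rho))(\rho)$ and leaves $\rho_*$. We follow it until the first jump, which can only occur once $\varphi>0$. Each jump adds $\pi$ to $\varphi$, and the drift adds at most $1/2$ in total. So the path afterwards stays away from $\rho_*$, where the drift is locally Lipschitz, and it extends to a solution of (\ref{JUMP}) on $[0,2]$ different from $\bar\rho$.
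\end{pf}

\noindent\textbf{Remark:} For $3/4<\beta\le1$, the atom (\ref{atom1}) with the strategy of Section 3.2 satisfies the Poisson approximation, by Theorem \ref{thjump}. The same atom with the same strategy violates the diffusion approximation.
\smallskip

\noindent\textbf{Remark:} On $\mathbb C^4$, convergence also fails for homogeneous strategies. Add an uncoupled qubit with Hamiltonian $-\sigma_z/2$ and initial state $\rho(0)$. Its state at step $k$ is $\rho(ikh)$, so on $[0,2]$ time is a Lipschitz function of the joint state. We do not know the threshold for homogeneous strategies on a two-level atom in case (D1).

\subsection{The Number of Measurements}

A strategy of finite gain satisfies Theorem \ref{thdif} or \ref{thjump}. We now ask how large $n$ must be for the approximation to be accurate. Define
$$d_n(u,\rho_0)=\inf\E\max_{k\le nT}|\rho^n_k-\rho_{kh}|,$$
where the infimum is over all couplings of the discrete and continuous trajectories. Let $n_\epsilon(G)$ be the least integer such that $d_n(u,\rho_0)\le\epsilon$ for all $n\ge n_\epsilon(G)$, all initial states, and all strategies of gain $G$.

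\begin{thm}\label{thgain}
Consider the standard interaction in any finite dimension. In case (D1), assume that $C$ is affine in the control. For every $T,\epsilon>0$ and all large $G$,
$$\log n_\epsilon(G)\le\begin{cases}KG&\text{in case (J)},\\ KG^{4/3}(\log G)^{1/3}&\text{in case (D1)},\\ KG^2&\text{in case (D2)}.\end{cases}$$
For the atoms of Section 3.1, with $T=2$ and $\epsilon$ small enough,
$$\lim_{G\to\infty}\frac{\log\log n_\epsilon(G)}{\log G}=p.$$
\end{thm}

\begin{pf}
In case (J) we have $\varpi_n\le KGh$, and (\ref{rec}) holds with $GE_k$ in place of $\omega_1(E_k)$ and a constant independent of $u$. Gronwall's lemma gives $d_n\le K(\sqrt h+Gh)e^{KG}$.

In the diffusive cases, take $Y$ from Lemma \ref{embed}, so that $\alpha_n=n^{-1/10}$. Let $\rho$ be the strong solution driven by the same $W$. Define $x$ with $\varepsilon=\alpha_n$. Then (\ref{gain}) holds before $S_{\alpha_n}$ with $3K_1G$ in place of $G$. In case (D2) this gives $\Lambda\le KG^2$. In case (D1), $V_t$ is a Lipschitz function of $(t,\rho_t)$ which does not involve $u$. We take
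$$\tau=G^{-4/3}(\log G)^{-1/3},\qquad\delta=K\sqrt{\tau\log G},$$
so that $\Lambda\le KG^{4/3}(\log G)^{1/3}$. By (\ref{osc}), the first condition in (\ref{valid}) holds on $[0,T]$ outside an event of probability at most $1/G$, and the second is not needed.

Apply Lemma \ref{key} from time $0$, with $r=\alpha_n$ and $r'=\sqrt{\alpha_n}$. We stop at $T$, when $|Y-\rho|$ reaches $r'$, or when one of the conditions above fails. In both cases,
$$P\big[\sup_{t\le T}|Y_t-\rho_t|>\sqrt{\alpha_n}\big]\le\alpha_n+\frac1G+(10/\delta)^{1/2}\,n^{-1/40}e^{K'\Lambda T}.$$
Since $1/\delta\le\Lambda$, we get $d_n\le\epsilon$ when $G$ is large and $\log n\ge K\Lambda$. This proves the upper bounds.

For the lower bounds, let $\epsilon<c_0/2$ and $\beta>1/p$. Given a large odd $n$, modify the strategy of Proposition \ref{escape} by replacing $\Psi$ with
$$\Psi_n(x)=x\log^\beta\big(e+\min(1/|x|,12n^2)\big).$$
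The new strategy has gain $K\log^\beta n$. Its limit equation therefore has $\bar\rho$ as its only solution. On the escaping paths of Sections 3.2 and 3.3, the argument of $\Psi$ has modulus at least $1/(12n^2)$ from time $1$ until the escape, by (\ref{seed}), (\ref{dist}) and monotonicity. These paths and their probabilities are thus unchanged up to the escape, and $d_n\ge c_0/2>\epsilon$.

Taking the largest odd $n$ with $K\log^\beta n\le G$, we obtain $\log n_\epsilon(G)\ge cG^{1/\beta}$. Since $c_0$ does not depend on $\beta$, we may let $\beta$ decrease to $1/p$.
\end{pf}

\begin{thebibliography}{99}
\bibitem{AP} S. Attal and Y. Pautrat. From repeated to continuous quantum interactions. \emph{Ann. Henri Poincar\'e} 7 (2006), 59--104.
\bibitem{BHJ} L. Bouten, R. van Handel and M. R. James. A discrete invitation to quantum filtering and feedback control. \emph{SIAM Rev.} 51 (2009), 239--316.
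\bibitem{FZ} S. Fang and T. Zhang. Stochastic differential equations with non-Lipschitz coefficients: I. Pathwise uniqueness and large deviations. arXiv:math/0311032.
\bibitem{GLMNS} A. Gomez, J. J. Lee, C. Mueller, E. Neuman and M. Salins. On uniqueness and blowup properties for a class of second order SDEs. arXiv:1702.07419.
\bibitem{Ja} K. Jacobs. How to project qubits faster using quantum feedback. \emph{Phys. Rev. A} 67 (2003), 030301.
\bibitem{Ko} V. N. Kolokoltsov. Continuous time random walks modeling of quantum measurement and fractional equations of quantum stochastic filtering and control. arXiv:2008.07355.
\bibitem{KP} T. G. Kurtz and P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19 (1991), 1035--1070.
\bibitem{MH} M. Mirrahimi and R. van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.} 46 (2007), 445--467.
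\bibitem{Os} W. F. Osgood. Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. \emph{Monatsh. Math. Phys.} 9 (1898), 331--345.
\bibitem{P} C. Pellegrini. Poisson and diffusion approximation of stochastic Schr\"odinger equations with control. arXiv:0803.2643.
\bibitem{P1} C. Pellegrini. Existence, uniqueness and approximation of a stochastic Schr\"odinger equation: the diffusive case. \emph{Ann. Probab.} 36 (2008), 2332--2353.
\bibitem{P2} C. Pellegrini. Existence, uniqueness and approximation of the jump-type stochastic Schr\"odinger equation for two-level systems. \emph{Stochastic Process. Appl.} 120 (2010), 1722--1747.
\bibitem{Sw} J. M. Swart. A 2-dimensional SDE whose solutions are not unique. \emph{Electron. Commun. Probab.} 6 (2001), 67--71.
\bibitem{WY} S. Watanabe and T. Yamada. On the uniqueness of solutions of stochastic differential equations II. \emph{J. Math. Kyoto Univ.} 11 (1971), 553--563.
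\bibitem{YW} T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.
\end{thebibliography}

\end{document}
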